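\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\done}{\hspace*{\fill}~$\blacksquare$}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{A short proof of the matching forest theorem for pairwise distributed source coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit power allocation for correlated discrete sources that reach a terminal over orthogonal Gaussian channels and are decoded pairwise. Li and Ramamoorthy showed that, whenever the peak power constraint can be met, a minimum weight strict matching forest of a mixed graph gives the least sum power. We prove this theorem with one maximal matching and one breadth-first search, in place of their weight transformation and case analysis. The same lemma shows that, given the edge weights, an optimal forest for $n$ sources can be found in $O(n^2)$ operations by the cycle contraction method for arborescences.
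\end{abstract}

\section{Introduction}
\label{sec:intro}
Neighboring nodes of a sensor network observe correlated data and have little energy with which to report it. By the Slepian-Wolf theorem \cite{SW}, they can exploit the correlation without communicating with each other. Codes for this purpose are easiest to build for two sources. Roumy and Gesbert \cite{RG} therefore divided the sources into disjoint pairs and allocated resources by minimum weight matching. Li and Ramamoorthy \cite{LR} also allowed a decoded source to serve as side information for further sources, and solved the resulting problem in two settings.
\begin{itemize}
\item[i)] {\it Noiseless channels.} A minimum weight arborescence gives the least sum rate.
\item[ii)] {\it Orthogonal noisy channels.} If the problem is feasible, a minimum weight strict matching forest (SMF) gives the least sum power.
\end{itemize}
The second result is our subject. Its difficulty is that a valid rate assignment may rely on jointly decodable pairs that overlap, whereas the pairs in an SMF are disjoint.

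An example shows how overlaps can be removed. Let $X_i=(Z,Y_i)$ for $i=1,2,3$, where $Z$ consists of two fair bits, each $Y_i$ is one fair bit, and all five bits are independent. For $i\ne j$,
\[
H(X_i)=3,\qquad H(X_i|X_j)=1,\qquad H(X_i,X_j)=4 .
\]
At the rates $(2,2,2)$ no source can be decoded alone, but every pair can be decoded jointly. Suppose that the terminal decodes the pair $(X_1,X_2)$. It no longer needs the pair $(X_1,X_3)$, because a rate that suffices for decoding $X_3$ together with $X_1$ also suffices when $X_1$ is already known. Thus choosing a pair never harms the pairs that it meets.

In this paper we show that this is essentially the whole proof. One takes \emph{any} maximal family of disjoint decodable pairs and reaches the other sources by breadth-first search. The construction ignores the weights and never revises a choice, and it relies on no result about matching forests.

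Section \ref{sec:formulation} gives the model and compares the argument with earlier work. Section \ref{sec:noiseless} recalls the noiseless case, and Section \ref{sec:noisy} contains the new proof. Section \ref{sec:computing}, which that proof does not use, shows how to compute the optimal forest. Section \ref{sec:conclusion} summarizes.

\section{Problem formulation and overview of related work}
\label{sec:formulation}
Let $X_1,\dots,X_n$ be discrete memoryless sources of finite entropy, encoded separately at rates $\R=(R_1,\dots,R_n)$. For $i\neq j$, the Slepian-Wolf region $SW_{ij}$ consists of the pairs $(R_i,R_j)$ with
\begin{equation}\label{eq:SW}
R_i\ge H(X_i|X_j),\qquad R_j\ge H(X_j|X_i),\qquad R_i+R_j\ge H(X_i,X_j).
\end{equation}
The decoding constraints are those of \cite{LR}.

\begin{definition}\label{def:pairwise}
{\it Pairwise properties.} A \emph{chain} for $X_i$ is a sequence of distinct\footnote{Allowing repetitions changes nothing, since the stretch between two occurrences of an index can be cut out.} indices $i_1,\dots,i_k=i$, with $k\ge1$, such that $R_{i_l}\ge H(X_{i_l}|X_{i_{l-1}})$ for $2\le l\le k$. The assignment $\R$ has the \emph{pairwise property} if every source has a chain with $R_{i_1}\ge H(X_{i_1})$. It has the \emph{generalized pairwise property} if every source has a chain with
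\[
R_{i_1}\ge H(X_{i_1})\quad\text{or}\quad (R_{i_1},R_j)\in SW_{i_1j}\ \text{ for some } j\ne i_1 .
\]
\end{definition}

The two optimization problems are the following.
\begin{itemize}
\item[i)] {\it Noiseless channels.} Minimize $\sum_i R_i$ over the assignments with the pairwise property.
\item[ii)] {\it Orthogonal noisy channels.} Node $i$ has a Gaussian channel with gain $\gamma_i>0$, on which rate $R_i$ costs power $Q_i(R_i)=(2^{R_i}-1)/\gamma_i$. Call $\R$ \emph{valid} if it has the generalized pairwise property and meets the peak constraint $Q_i(R_i)\le P_{max}$ for all $i$. Minimize $\sum_i Q_i(R_i)$ over the valid assignments.
\end{itemize}
As in \cite{RG}, let $(R^*_{ij}(i),R^*_{ij}(j))$ minimize $Q_i(R_i)+Q_j(R_j)$ over the points of $SW_{ij}$ that meet the peak constraint. These points form a compact set, so a minimizer exists unless the set is empty.

We now review the proof of the noisy case in \cite{LR}, which is the only earlier proof we know. The optimality statement \cite[Theorem 4]{LR} follows from the fact that each valid assignment can be replaced by an SMF at no extra power \cite[Theorem 3]{LR}. To obtain that SMF, the authors transform the weights with a large constant and take a maximum weight matching forest. They then show that a forest missing a node could be improved \cite[Lemma 3]{LR}. This step occupies their appendix, and uses an auxiliary lemma and three levels of cases.

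Lemma \ref{lem:cover} below replaces that argument. We keep two observations from \cite{LR}: the edge-by-edge comparison of powers, and the fact that a jointly decodable pair also yields both directed edges, which appears in Case $2b_2$ of their appendix. Our covers are the mixed edge covers of Kir\'aly and Yokoi \cite{KY}, with additional starting nodes. Part (a) of the lemma and the search in part (b) have counterparts in \cite[Propositions 2.3 and 2.2]{KY}. The simplification comes from fixing a maximal matching before the search and using the familiar fact that it meets every undirected edge.

\section{Noiseless case}
\label{sec:noiseless}
This case already has a short proof in \cite{LR}. We condense it here only for completeness. Let $G_{r^*}$ be the directed graph on the nodes $r^*,1,\dots,n$ with an edge $(r^*\to r)$ of weight $H(X_r)$ and, for all $i\ne j$, an edge $(j\to i)$ of weight $H(X_i|X_j)$. An \emph{arborescence} of $G_{r^*}$ is a spanning tree directed away from $r^*$. It specifies a rate for each source, namely the weight of the edge entering its node.

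\begin{theorem}[{\cite[Theorems 1 and 2]{LR}}]
Every arborescence of one of the graphs $G_{r^*}$ specifies an assignment with the pairwise property, and every assignment with that property is componentwise at least one of these. Hence the lightest such arborescence minimizes the sum rate.
\end{theorem}
\emph{Proof.} In an arborescence, the path from $r$ to $i$ is the required chain for $X_i$. Conversely, let $\R$ have the pairwise property and fix $r$ with $R_r\ge H(X_r)$. Keep the edges of $G_{r^*}$ whose weight is at most the rate of the node they enter. If $k\ne r$ and $R_k\ge H(X_k)$, then $(r\to k)$ is kept, since $H(X_k)\ge H(X_k|X_r)$. The chains therefore make every node reachable from $r^*$, and a breadth-first search tree is the required arborescence. \done

\section{Noisy case}
\label{sec:noisy}
Our mixed graphs have \emph{regular} nodes $1,\dots,n$, \emph{starred} nodes $1^*,\dots,n^*$, and edges of the three kinds below, where $i\ne j$. Each edge represents a decoding step and specifies rates for its \emph{heads}.
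\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Edge & Heads & Specified rates & \emph{Supported} by $\R$ if\\ \hline
directed $(i^*\to i)$ & $i$ & $H(X_i)$ & $R_i\ge H(X_i)$\\
directed $(j\to i)$ & $i$ & $H(X_i|X_j)$ & $R_i\ge H(X_i|X_j)$\\
undirected $(i,j)$ & $i,\ j$ & $R^*_{ij}(i),\ R^*_{ij}(j)$ & $(R_i,R_j)\in SW_{ij}$\\ \hline
\end{tabular}
\end{center}
The graph $G^{tot}$ consists of the edges whose specified rates exist and meet the peak constraint. The weight $W(e)$ is the total power of the rates specified by $e$, and $W(F)=\sum_{e\in F}W(e)$.

\begin{definition}
A set of edges is a \emph{matching forest} \cite{G1} if no node is a head of two of its edges and it has no cycle when directions are ignored. Two edges joining the same two nodes count as a cycle. The forest is \emph{strict} if every regular node is a head of one of its edges.
\end{definition}

\begin{definition}
A set $K$ of edges is a \emph{cover} if every regular node can be reached by a directed path in $K$, possibly of length zero, from a starred node or from an end of an undirected edge of $K$.
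\end{definition}

Let $K(\R)$ be the set of edges supported by $\R$. In this language, Definition \ref{def:pairwise} says that $\R$ has the generalized pairwise property exactly when $K(\R)$ is a cover.

\begin{lemma}\label{lem:cover}
(a) Every SMF is a cover. (b) Every cover can be turned into an SMF by orienting some undirected edges and deleting some edges.
\end{lemma}
\emph{Proof.} (a) From any regular node, follow directed edges of the SMF backwards. As there is no cycle, the walk stops. It can stop only at a starred node or at a head of an undirected edge.

(b) Let $M$ be a maximal set of disjoint undirected edges of the cover, and let $S$ consist of their ends and the starred nodes. By maximality, every other undirected edge has an end in $S$. Orient it away from such an end. Every starting point in the definition of a cover is now in $S$ or one directed edge away from $S$. Hence every node can be reached from $S$ by a directed path.

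Keep $M$ and, for each node outside $S$, the last edge of a shortest such path. Every regular node is then a head of exactly one kept edge. List $M$ first, and then the other kept edges by increasing distance of the head from $S$. Each edge in the list has a head that no earlier edge touches, so none closes a cycle. \done

An SMF $F$ of $G^{tot}$ specifies exactly one rate for each source. Denote this assignment by $\R^F$. We can now prove the main theorem.

\begin{theorem}[{\cite[Theorems 3 and 4]{LR}}]\label{thm:main}
For the noisy problem of Section \ref{sec:formulation}, the following hold.
\begin{itemize}
\item[i)] For every SMF $F$ of $G^{tot}$, the assignment $\R^F$ is valid and has sum power $W(F)$.
\item[ii)] For every valid $\R$, there is an SMF $F\subseteq K(\R)$ of $G^{tot}$ with $W(F)\le\sum_i Q_i(R_i)$.
\end{itemize}
Consequently, if a valid assignment exists, then $G^{tot}$ has an SMF, and every minimum weight SMF specifies a valid assignment of minimum sum power.
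\end{theorem}
\emph{Proof.} i) By construction, $\R^F$ meets the peak constraint, has sum power $W(F)$, and supports every edge of $F$. By Lemma \ref{lem:cover}(a), $K(\R^F)$ is a cover.

ii) If $\R$ supports $(i,j)$, then by (\ref{eq:SW}) it supports both $(i\to j)$ and $(j\to i)$. So Lemma \ref{lem:cover}(b), applied to the cover $K(\R)$, gives an SMF $F\subseteq K(\R)$. Since $\R$ meets the peak constraint, each supported edge $e$ belongs to $G^{tot}$ and satisfies
\[
W(e)\le\sum_{i\text{ head of }e}Q_i(R_i).
\]
For a directed edge this holds because $Q_i$ is increasing. For an undirected edge it holds because $(R_i,R_j)$ is a feasible point of the minimization that defines $W(e)$. Summing over $e\in F$ counts each source exactly once. \done

\emph{Remark.} Lemma 3 of \cite{LR} is now a consequence. Under the transformed weights used there, a matching forest $F\subseteq K(\R)$ with $m$ heads weighs $m\Lambda-W(F)$. For valid $\R$, part ii) shows that $m=n$ is attained. Hence, for large $\Lambda$, every maximum weight matching forest is strict.

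\section{Computing the optimal forest}
\label{sec:computing}
In \cite{LR} the optimal SMF is computed with Giles' algorithm for general weights \cite{G2}, which includes weighted matching as a special case. Giles also treated special weights by combining branching and matching algorithms \cite{G1}, and Takazawa \cite{Tak} gave an $O(n^3)$ algorithm for general weights. We show that no weighted matching algorithm is needed here. The reason is the following condition.
\begin{itemize}
\item[(D)] Whenever $(i,j)$ is an edge, so are $(i\to j)$ and $(j\to i)$, and
\[
W(i\to j)+W(j\to i)\le W(i,j).
\]
\end{itemize}
The graph $G^{tot}$ satisfies (D), by the first two inequalities of (\ref{eq:SW}) applied to $(R^*_{ij}(i),R^*_{ij}(j))$.

The procedure below is that of Chu and Liu \cite{CL} and Edmonds \cite{E}, in the form presented in \cite{KT}, with a rule added for undirected edges. Its quadratic running time parallels that for dense directed graphs \cite{Tar}. The input is a weighted mixed graph $G$ satisfying (D).

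\noindent{\it Minimum SMF Construction}
\begin{enumerate}
\item For each regular node $v$, choose a lightest directed edge $a_v$ with head $v$, and let $y_v$ be its weight. If there is none, report that no SMF exists. Otherwise subtract $y_v$ from the weight of every edge with head $v$. An undirected edge thus undergoes two subtractions.
\item If the edges $a_v$ contain no directed cycle, let $K$ be the set of these edges and go to step 5.
\item Otherwise let $C$ be such a cycle. Form $G/C$ by merging the nodes of $C$ into one regular node $c$, and their starred nodes into $c^*$. Drop the directed edges between nodes of $C$, and map the undirected edges between nodes of $C$ to $(c^*\to c)$. Each edge of $G/C$ takes the weight of a lightest edge mapped to it, called its \emph{original}.
\item Recursively find a minimum weight SMF $F_0$ of $G/C$. If there is none, report that $G$ has none. Otherwise let $K$ consist of the originals of the edges of $F_0$ and the edges of $C$.
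\item Turn $K$ into an SMF by Lemma \ref{lem:cover}(b), and return it.
\end{enumerate}

\begin{theorem}
Let $G$ be a mixed graph of the kind described in Section \ref{sec:noisy}, with $n$ regular nodes and given real weights satisfying (D). The construction returns a minimum weight SMF of $G$, or correctly reports that there is none. It can be carried out in $O(n^2)$ operations, counting arithmetic and comparisons of weights at unit cost.
\end{theorem}
\emph{Proof.} If $a_v$ does not exist, then by (D) no edge has head $v$, so there is no SMF. Otherwise step 1 lowers the weight of every SMF by the same amount $\sum_v y_v$, and we may work with the new weights. Condition (D) is preserved, since both sides decrease by $y_i+y_j$. The directed edges now have nonnegative weights, and by (D) so do the undirected ones. Therefore neither orienting nor deleting an edge increases weight, and Lemma \ref{lem:cover}(b) gives the following.
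\begin{itemize}
\item[($*$)] Every cover in the graph turns into an SMF of the graph that is no heavier.
\end{itemize}
In step 2, following the edges $a_v$ backwards always leads to a starred node. So $K$ is a cover of weight zero, and the output is optimal.

Suppose that step 3 is reached, and use induction on $n$. The weights of $G/C$ are nonnegative. An undirected edge of $G/C$ inherits (D) from its original, so ($*$) also holds in $G/C$. Any SMF $F$ of $G$ is a cover, and its image is a cover in $G/C$. Indeed, paths map to walks, and a path starting at an undirected edge inside $C$ can now start with $(c^*\to c)$. Hence, if $F$ exists, then $F_0$ exists and $W(F_0)\le W(F)$.

Conversely, if $F_0$ exists, then $K$ is a cover in $G$. The paths of $F_0$ lift to $K$ because, once one node of $C$ is reached, the edges of $C$ reach all the others. These edges have weight zero, so $W(K)=W(F_0)$. By ($*$), the output is optimal.

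For the running time, store the weights in tables indexed by nodes. The first execution of step 1 costs $O(n^2)$. A contraction creates only the entries involving $c$, at cost $O(n|C|)$. In the recursive call, every regular node $v\ne c$ retains the image of $a_v$, of weight zero, so step 1 is needed only at $c$. This, the search for a cycle, and step 5 on at most $2n$ edges cost $O(n)$ per call. Each contraction reduces the number of regular nodes by $|C|-1\ge|C|/2$. Thus there are at most $n$ calls, and the cycle lengths sum to at most $2n$. \done

\section{Conclusion}
\label{sec:conclusion}
The matching forest theorem of \cite{LR} follows from a maximal matching and a breadth-first search. The proof uses a single property of the Slepian-Wolf region: either member of a jointly decodable pair can be decoded once the other is known. The same property lets cycle contraction find the optimal forest from the edge weights in $O(n^2)$ operations.

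If three sources may be decoded jointly, an overlap can leave two sources that must still be decoded together. The orientation step then has no direct analogue, and we have not addressed that case.

\end{document}
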